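# The Hessian Can Undo the Train-Validation Split in Meta-Learning with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order model-agnostic meta-learning (FOMAML) is usually regarded as a cheap approximation of exact MAML. We prove that, under a train-validation split, the approximation can generalize where the exact algorithm does no better than guessing. We work with the two-layer CNN and the data model of Zuo et al. (2023), and let the noise energy grow as $d^\beta$ in dimension $d$. Suppose there is one inner step, each task has $n_1$ training examples and one validation example, and $1/3<\beta<1/2$. Then FOMAML generalizes from two tasks. Exact MAML, with the same hyper-parameters, generalizes from $K$ tasks if $K/2^{n_1}\to\infty$, and has test error $1/2-o(1)$ if $K/2^{n_1}\to0$. Its task complexity is thus exponential in the number of shots, and more data per task can destroy its generalization. The cause is the Hessian term, which stores the validation labels in the noise of the training set. The exponent $1/3$ is sharp and becomes $1/(2J+1)$ for $J$ inner steps. For one inner step, evaluating the Hessian on a third split removes the failure.

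## 1 INTRODUCTION

MAML (Finn et al., 2017) learns an initialization from which a few gradient steps solve a new task. Each observed task is normally divided into a training set for the inner loop and a validation set for the outer loop. The exact meta-gradient differentiates through the inner loop and therefore contains Hessians of the training loss. FOMAML omits them.

The role of the split was first analyzed for linear models (Bai et al., 2021; Saunshi et al., 2021). Zuo et al. (2023) gave the first analysis for neural networks. They proved that FOMAML learns the shared feature with the split and memorizes noise without it. Their explanation is that the inner loop amplifies both the feature and the training noise, while the outer loop sees only the amplified feature. They left MAML with the Hessian term for future work. This term brings the training examples back into the outer update, which leads us to ask:

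> *Does the train-validation split still protect a neural network when the meta-gradient is computed exactly?*

The answer depends sharply on the noise level and on the number of shots. Our contributions are as follows.

1. We prove that exact MAML fails when $\beta>1/(2J+1)$ and the number of shots is at least a constant multiple of $\log K$ and unbounded. Its training loss vanishes, but its test error stays at chance level throughout training.

2. We show that neither condition can be dropped. Exact MAML generalizes when $\beta<1/(2J+1)$. When $K/2^{n_1}\to\infty$, it generalizes up to twice this exponent. For one inner step and one validation example, this locates the transition at $K\asymp2^{n_1}$.

3. We show that FOMAML has no such dependence on the number of shots when $\beta<1/(J+1)$. Neither does one-step MAML with a held-out Hessian. The damage therefore comes from using the same examples in the forward and backward passes.

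**Notation.** All limits are as $d\to\infty$, and $c$ denotes a positive constant that may change between occurrences. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide $\mathrm{polylog}(d)$ factors. Put $\Lambda=\exp(\sqrt{\log d})$. We write $x\lesssim y$ if $x\le\Lambda^{O(1)}y$, and $x\ll y$ if $x\le d^{-c}y$. Norms are Euclidean or Frobenius.

## 2 ADDITIONAL RELATED WORK

**First-order and exact meta-gradients.** Theory has mostly treated the missing Hessian as a source of error. Fallah et al. (2020) bounded its effect on convergence, and Zhang et al. (2026) designed more accurate estimators. Collins et al. (2022) proved that both algorithms learn linear representations, with an extra assumption for FOMAML. An independent Hessian batch appears in Fallah et al. (2020), where it serves the optimization analysis. We borrow that device and show that it affects generalization.

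**Overfitting in meta-learning.** Chen et al. (2022) and Huang et al. (2022) analyzed over-parameterized linear MAML, and El Khoury et al. (2026) studied bilevel least squares in the kernel regime. Rajendran et al. (2020) observed *learner overfitting*, in which adaptation helps on observed tasks only. Our negative result is a provable instance of it. Huisman et al. (2023) found that training with more shots can hurt one-shot testing. In our setting the number of shots is the same in training and testing.

**Feature learning.** We use the signal-noise decomposition of Cao et al. (2022) and the inner-loop amplification identified by Zuo et al. (2023). We control the trajectory with the perceptron argument of Novikoff (1962), which Brutzkus et al. (2018) applied to neural networks.

## 3 PROBLEM SETUP

We use the model of Zuo et al. (2023), with labels fixed in advance as in few-shot benchmarks.

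**Definition 3.1** (Tasks and data). Fix a unit vector $\nu\in\mathbb R^d$ and vectors $z_1,\dots,z_M\perp\nu$ with $M\le d/2$. Let $P$ project onto the span of all these vectors. A task has feature $\tilde\nu=\nu+z_h$ for a random $h$. An example $x$ with label $y\in\{\pm1\}$ consists of the two patches $y\tilde\nu$ and $\xi\sim\mathcal N(0,\sigma_\xi^2(I-P))$. The noise energy is $\rho=\mathbb E\|\xi\|^2$.

We observe $K$ tasks with features $\nu_1,\dots,\nu_K$. Task $k$ has a training set $\mathcal S_k^{\rm tr}$ with $n_1/2$ examples of each class, and a validation set $\mathcal S_k^{\rm val}$ with $n_2$ examples. Each class makes up at least a third of the $N=Kn_2$ validation examples.

The network has filters $w_e$ indexed by $e=(j,r)\in\{\pm1\}\times\{1,\dots,m\}$, and we call $j$ the sign of $e$. Its output is
$$f(W,x)=\sum_{e=(j,r)}j\big[\sigma(\langle w_e,y\tilde\nu\rangle)+\sigma(\langle w_e,\xi\rangle)\big].$$
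Here $\sigma$ is the Huberized ReLU, given by $\sigma(0)=0$ and $\sigma'(z)=\min\{2z_+,1\}$. We set $\sigma''(z)=2\cdot\mathbf 1\{0<z<1/2\}$.

Let $\ell(z)=\log(1+e^{-z})$, and let $\mathcal L(W,\mathcal S)$ be the average of $\ell(yf(W,x))$ over $\mathcal S$. Let $\widetilde W(W,\mathcal S)$ be the result of $J$ gradient steps of size $\gamma$ on $\mathcal L(\cdot,\mathcal S)$, starting from $W$. Writing $\widetilde W_k=\widetilde W(W,\mathcal S_k^{\rm tr})$, the training loss is
$$\widehat{\mathcal L}(W)=\frac1K\sum_k\mathcal L(\widetilde W_k,\mathcal S_k^{\rm val}).$$
All methods start from i.i.d. $\mathcal N(0,\sigma_0^2)$ weights and perform $T$ updates
$$W\leftarrow W-\frac\eta K\sum_kH_k\,(\nabla\mathcal L)(\widetilde W_k,\mathcal S_k^{\rm val}).$$

**FOMAML:** $H_k=I$.

**Exact MAML:** $H_k=(\partial\widetilde W_k/\partial W)^\top$, computed by back-propagation. This is gradient descent on $\widehat{\mathcal L}$.

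**Three-way split** ($J=1$): $H_k=I-\gamma\nabla^2\mathcal L(W,\mathcal S_k^{\rm H})$, where $\mathcal S_k^{\rm H}$ is a further fixed, balanced sample of size $n_1$ from task $k$.

For testing, we draw a new task, a balanced training set $\mathcal S$ of size $n_1$, and an example $(x,y)$ with a uniform label. We define
$$\mathcal L_{\rm test}(W)=\mathbb E\,\ell\big(yf(\widetilde W(W,\mathcal S),x)\big),\qquad \mathcal E_{\rm test}(W)=\mathbb P\big(yf(\widetilde W(W,\mathcal S),x)<0\big).$$

## 4 MAIN RESULTS

**Condition 4.1.** $\rho=d^\beta$, where $\beta\in(0,1)$, $J$ and $n_2$ are constants. Moreover, $K,m\le\mathrm{polylog}(d)$, $m\ge2^{n_1+1}\log(K\log d)$, and $\max_h\|z_h\|\le\zeta:=(\log d)^{-C}$ for a sufficiently large constant $C$.

In particular, $n_1=O(\log\log d)$. The dynamics are governed by two factors,
$$A=\gamma^J,\qquad B=(\gamma\rho)^J/\sqrt d .$$
The inner loop multiplies a filter's response to the feature by about $A$. It passes the response to a training noise vector on to a validation noise vector with gain about $B$.

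**Condition 4.2.** The parameters $\gamma,\sigma_0,\eta,T$ are fixed powers of $d$ (with $T$ rounded) such that
$$\gamma\gg\rho^{2J-1},\qquad\gamma\rho\gg\sqrt d,\qquad\sigma_0A\ll1,\qquad d^{-1/2}\ll\sigma_0\sqrt\rho\,B\ll1,$$
$$\eta(A^2+\rho B^2)\ll1,\qquad\eta T\ge1 .$$

This asks for a large inner step, a small outer step, and a small but not arbitrarily small initialization. It can be met for every $\beta$ and $J$.

We say that a method *generalizes* if, with probability $1-o(1)$, both $\min_{t\le T}\widehat{\mathcal L}(W^{(t)})$ and $\mathcal L_{\rm test}(W^{(T)})$ are at most $d^{-c}$. Put $n_*=n_1$ if $J=1$, and $n_*=n_1/2$ otherwise.

**Theorem 4.3.** *Under Conditions 4.1 and 4.2, suppose that $\beta>1/(2J+1)$ and $K(1-2^{-n_2})^{n_*}\to0$. Then, with probability $1-o(1)$, exact MAML has*

1. *small training loss:* $\min_{t\le T}\widehat{\mathcal L}(W^{(t)})\le d^{-c}$;
2. *trivial test performance:* $\min_{t\le T}\mathcal L_{\rm test}(W^{(t)})\ge\log2-o(1)$ *and* $\min_{t\le T}\mathcal E_{\rm test}(W^{(t)})\ge1/2-o(1)$.

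The next theorem shows that the failure needs both strong noise and enough shots.

**Theorem 4.4.** *Under Conditions 4.1 and 4.2, exact MAML generalizes in each of the following cases:*

1. $\beta<1/(2J+1)$;
2. $\beta<2/(2J+1)$ *and* $K/2^{n_1}\to\infty$.

The other two methods need no relation between $K$ and $n_1$.

**Theorem 4.5.** *Under Conditions 4.1 and 4.2,*

1. *FOMAML generalizes if $\beta<1/(J+1)$;*
2. *the three-way split generalizes if $J=1$, $\beta<1/2$ and $\sigma_0\gamma\rho^3\ll d$.*

**Corollary 4.6.** *Under Conditions 4.1 and 4.2, let $J=n_2=1$ and $1/3<\beta<1/2$. FOMAML generalizes for every $K\ge2$. Exact MAML generalizes if $K/2^{n_1}\to\infty$, and stays at chance level if $K/2^{n_1}\to0$.*

For example, $\rho=d^{0.35}$, $\gamma=d^{0.4}$, $\sigma_0=d^{-1/2}$, $\eta=1/d$ and $T=d$ are allowed in both the corollary and Theorem 4.5(2).

**Comparison with Zuo et al. (2023).** That paper treats FOMAML with $\rho=\mathrm{polylog}(d)$ and tasks of constant size. Theorem 4.5(1) carries their mechanism over to polynomial noise and serves as our baseline. Theorems 4.3 and 4.4 concern a way of overfitting that FOMAML does not have. For their choice $J=5$, the two algorithms separate when $1/11<\beta<1/6$.

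They measure the test loss before adaptation. We measure it after adaptation, as in the training objective, because at our step sizes the unadapted outputs are $o(1)$ even when learning succeeds.

## 5 OVERVIEW OF PROOF TECHNIQUES

Put $\varepsilon=d^{-1/2}$, $R=\gamma\rho$, $\theta=\sigma_0\sqrt\rho B$, and
$$\kappa=\frac{\sqrt\rho B}{A}=\sqrt{\frac{\rho^{2J+1}}d},\qquad\iota=\frac{R^{J-1}\sqrt\rho}{A}=\frac{\rho^{J-1/2}}\gamma .$$
Our conditions give
$$\varepsilon R\gg1,\qquad\gamma\iota^2\ll1,\qquad\kappa=\varepsilon R\iota\ll\gamma,\qquad\varepsilon\ll\theta\ll1.\tag{5.1}$$

The intuition is a comparison of costs. A unit validation margin costs weight norm about $1/A$ through the feature, and about $1/(\sqrt\rho B)$ through the training noise. FOMAML never moves along the training noise. Exact MAML does, and finds it cheaper when $\kappa\gg1$, that is, when $\beta>1/(2J+1)$.

Because the activation is one-sided, the cheap route also needs a favorable sign. From here on, $l$ indexes training examples, $i$ indexes validation examples, and $a$ indexes any example.

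**Definition 5.1.** Within a task, a validation example $i$ is *shielded* if $y_iy_l\langle\xi_l,\xi_i\rangle<0$ for every $l$. It is *exposed by $l$* if

- $y_iy_l\langle\xi_l,\xi_i\rangle>0$,
- $y_iy_l\langle\xi_l,\xi_{i'}\rangle<0$ for the other validation examples $i'$ of the task, and
- $y_l=y_i$ in case $J\ge2$.

An example is shielded with probability $2^{-n_1}$, and one shielded example per class forces the network to learn the feature. This is the origin of the threshold $K\asymp2^{n_1}$.

Write $u_{e,k}=j\langle w_e,\nu_k\rangle$ and $b_{e,a}=\langle w_e,\xi_a\rangle$. Call $W$ *small* for task $k$ if $|u_{e,k}|\lesssim1/A$ and $|b_{e,l}|\lesssim\sqrt\rho/A$ for all $e$ and all $l\in\mathcal S_k^{\rm tr}$ (and $l\in\mathcal S^{\rm H}_k$, if it is used). "Small" alone refers to all observed tasks. Let $Q$ project each filter onto the span of $\nu$, the $\nu_k$ and the observed noise vectors.

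Let $q_i^{(t)}\in(0,1)$ be the value of $-\ell'$ at the adapted margin of example $i$ at time $t$. Define
$$G_i(t)=\eta\sum_{t'<t}q_i^{(t')},\qquad G(t)=\sum_iG_i(t).$$
Given a rate $\lambda\in\{A,A^2,\rho B^2\}$, call $t\le T$ *admissible* if $\lambda G(t)\le\Lambda$. For each method we will show that
$$\lambda G(t)=\widetilde O(1)\quad\text{for all admissible }t.\tag{5.2}$$
Since $\lambda G$ increases by $o(1)$ per step, (5.2) implies that $T$ is admissible. As $\eta T\ge1$, some $t^*<T$ then has $\sum_iq_i^{(t^*)}=\widetilde O(1/\lambda)\ll1$. Because $\ell=-\log(1-q)$, **(5.2) implies the claimed bound on the training loss.**

The following lemmas hold on the event of Lemma B.1 and are proved in the appendix.

**Lemma 5.2.** *Run exact MAML, and let $\lambda\in\{A^2,\rho B^2\}$ satisfy $\lambda\ge A^2$. For admissible $t$, the iterate $W^{(t)}$ is small and $\lambda\|QW^{(t)}\|^2=\widetilde O(1+\lambda G(t))$.*

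**Lemma 5.3.** *Let $\lambda=A$ for FOMAML and $\lambda=A^2$ for the other methods. Suppose that $W^{(t)}$ is small for all admissible $t$. For each $j$ there is a filter $e$ of sign $j$ such that $x_j(t)=A|\langle w_e^{(t)},\nu\rangle|$ satisfies, for admissible $t$ and all $k$,*
$$A|u_{e,k}^{(t)}|=\Theta(x_j(t)),\qquad\lambda\sum_{i:\,y_i=j}G_i(t)=\widetilde O(1+x_j(t)).$$

**Lemma 5.4.** *Run exact MAML with $\lambda=\rho B^2\gg A^2$, and suppose that every validation example is exposed. Then $\lambda G(t)=\widetilde O(1+\sqrt\lambda\,\|QW^{(t)}\|)$ for admissible $t$.*

**Lemma 5.5.** *In the setting of Lemma 5.3, assume (5.2), $\beta<2/(2J+1)$, and $\max_e\|w_e^{(T)}\|\lesssim\sigma_0\sqrt d+1/A$. Assume also that each class $j$ contains a validation example whose adapted noise pre-activations are at most $d^{-c}$, at all times and on all filters of sign $j$. Then $\mathcal L_{\rm test}(W^{(T)})\ll1$.*

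*Proof of Theorem 4.4.* Take $\lambda=A^2$. Since $x_j(t)\le A\|QW^{(t)}\|$, Lemmas 5.2 and 5.3 give $\lambda G=\widetilde O(\sqrt{1+\lambda G})$. This proves (5.2), and hence $\|QW^{(t)}\|=\widetilde O(1/A)$ for all $t\le T$. All updates lie in the range of $Q$, so the norm hypothesis of Lemma 5.5 holds. Moreover, $|b_{e,a}|=\widetilde O(\sqrt\rho/A)\ll1$ for all $e$ and $a$.

In case 1, Lemma A.1 bounds every adapted validation noise pre-activation by $\widetilde O(\kappa)\ll1$.

In case 2, Lemma B.1 provides a shielded example $i$ in each class. On a filter of sign $y_i$, every summand of the inner update (A.2) for $b_{e,i}$ is nonpositive. The adapted pre-activation is therefore at most $|b_{e,i}|\ll1$.

Lemma 5.5 applies in both cases. $\square$

## 6 CONCLUSION AND FUTURE WORK

The train-validation split keeps the training noise out of the FOMAML update, and the exact meta-gradient lets it back in. Above a sharp noise level, exact MAML then needs exponentially many tasks in the number of shots. Our results are asymptotic, concern a fixed split with a large inner step, and have not been tested experimentally. We do not know whether the exponents in Theorems 4.4(2) and 4.5 are sharp. It is also open whether Theorem 4.3 persists for widths below $2^{n_1}$ or for arbitrarily small initialization.

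## A PRELIMINARY CALCULATIONS

Fix a task with feature $\nu_k$ whose noise is *regular*, meaning that $\|\xi_a\|^2=\Theta(\rho)$ and $|\langle\xi_a,\xi_{a'}\rangle|=\widetilde O(\varepsilon\rho)$ for $a\ne a'$. Fix weights $W$ that are small for this task.

A superscript $[\tau]$ denotes the value after $\tau$ inner steps. We write $u_e=u_{e,k}$, $\bar b_e=\max_l|b_{e,l}|$ and $q_l^{[\tau]}=-\ell'(y_lf(W^{[\tau]},x_l))$.

### A.1 THE INNER LOOP

Since features and noise are orthogonal,
$$u_e^{[\tau+1]}=u_e^{[\tau]}+\frac{\gamma\|\nu_k\|^2}{n_1}\sum_lq_l^{[\tau]}\sigma'(jy_lu_e^{[\tau]}),\tag{A.1}$$
$$b_{e,a}^{[\tau+1]}=b_{e,a}^{[\tau]}+\frac\gamma{n_1}\sum_lq_l^{[\tau]}jy_l\,\sigma'(b_{e,l}^{[\tau]})\langle\xi_l,\xi_a\rangle.\tag{A.2}$$

**Lemma A.1.** *For $\tau<J$, all training pre-activations at $W^{[\tau]}$ have size $\lesssim\iota$, and $|q_l^{[\tau]}-1/2|\ll1$. For $1\le\tau\le J$,*
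$$u_e^{[\tau]}=\Theta(\gamma^\tau|u_e|)\ge0,\qquad|b_{e,l}^{[\tau]}|=O(R^\tau\bar b_e),\qquad|b_{e,i}^{[J]}-b_{e,i}|=\widetilde O(B\bar b_e).$$

*Proof.* The upper bounds follow by induction from (A.1) and (A.2), using $q\le1$ and $\sigma'(z)\le2|z|$. By smallness, the training pre-activations for $\tau<J$ have size $\lesssim1/\gamma+\iota$. Hence $|f(W^{[\tau]},x_l)|\lesssim\iota^2\ll1$, which gives the claim on $q_l^{[\tau]}$.

If $u_e^{[\tau]}\neq0$, exactly half of the training examples have $jy_lu_e^{[\tau]}>0$. So (A.1) reads $u_e^{[\tau+1]}=u_e^{[\tau]}+\Theta(\gamma)|u_e^{[\tau]}|$. As $\gamma\gg1$, the lower bound follows. $\square$

### A.2 THE META-GRADIENT

For a validation example $i$, define
$$g^{[J]}=y_i\nabla f(W^{[J]},x_i),\qquad g^{[\tau]}=\big(I-\gamma\nabla^2\mathcal L(W^{[\tau]},\mathcal S^{\rm tr}_k)\big)g^{[\tau+1]}.$$
The outer update is $W\leftarrow W+\frac\eta N\sum_iq_ig_i$, where $g_i=g^{[J]}$ for FOMAML and $g_i=g^{[0]}$ for exact MAML. Write
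$$g_e^{[\tau]}=jp_e^{[\tau]}\nu_k+jy_i\alpha_e\xi_i+\sum_lc_{e,l}^{[\tau]}\xi_l,$$
where $\alpha_e=\sigma'(b_{e,i}^{[J]})$, $c_{e,l}^{[J]}=0$ and $p_e^{[J]}=\mu_e:=\sigma'(jy_iu_e^{[J]})$. By Lemma A.1,
$$\mu_e=\mathbf 1\{j=y_i\}\,\Theta(\min\{A|u_e|,1\}).\tag{A.3}$$

The Hessian of the loss of one example is $\ell''\nabla f\nabla f^\top-qy\nabla^2f$. Put
$$\omega_l^{[\tau]}=\langle\nabla f(W^{[\tau]},x_l),g^{[\tau+1]}\rangle,\qquad\Gamma=\gamma\max_{l,\,\tau<J}|\omega_l^{[\tau]}|.$$
Using Lemma A.1 and $|\ell''|\le1$, we obtain
$$p_e^{[\tau]}=\big(1+\mathrm{sgn}(u_e^{[\tau]})\Theta(\gamma)\big)p_e^{[\tau+1]}+O(\Gamma\gamma^\tau|u_e|),\tag{A.4}$$
$$c_{e,l}^{[\tau]}=c_{e,l}^{[\tau+1]}+\frac\gamma{n_1}q_l^{[\tau]}jy_l\,\sigma''(b_{e,l}^{[\tau]})\langle\xi_l,g_e^{[\tau+1]}\rangle+O\big(\Gamma(b_{e,l}^{[\tau]})_+\big).\tag{A.5}$$

**Lemma A.2.**

1. $\Gamma=\widetilde O(\max_e\{A|u_e|+B\bar b_e\})\lesssim1+\kappa\ll\gamma$.
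2. $p_e^{[0]}=\mathrm{sgn}(u_e)\Theta(A\mu_e)+O(d^{-c}A^2|u_e|)$. *In particular,* $|p_e^{[0]}|=O(\min\{A,A^2|u_e|\})$.
3. $|c_{e,l}^{[\tau]}|=\widetilde O\big(R^{-\tau}(B\alpha_e+\Gamma R^{2J-2}\bar b_e)\big)=\widetilde O(R^{-\tau}B)$.
4. $\langle g^{[0]},W\rangle=y_if(W^{[J]},x_i)+O(m)$.

*Proof.* We have $|\langle\xi_l,g_e^{[\tau+1]}\rangle|=\widetilde O(\varepsilon\rho\alpha_e+\rho\max_{l'}|c_{e,l'}^{[\tau+1]}|)$. Unrolling (A.5) gives the first bound in part 3. Unrolling (A.4) gives
$$|p_e^{[\tau]}|=O\big(\gamma^{-\tau}(A\mu_e+\Gamma\gamma^{2J-2}|u_e|)\big).$$
Inserting both bounds into the definition of $\omega_l^{[\tau]}$, and using $\alpha_e,\mu_e\le1$, yields
$$\Gamma=\widetilde O\Big(\max_e\big\{A|u_e|+B\bar b_e+\Gamma(\gamma^{J-1}u_e)^2+\Gamma(R^{J-1}\bar b_e)^2\big\}\Big).$$
The last two terms are $\lesssim\Gamma\iota^2$ and can be absorbed on the left. This proves part 1.

Part 2 follows from (A.4), because $u_e^{[\tau]}\ge0$ for $\tau\ge1$ and $\Gamma\gamma^{2J-2}\ll A^2$. The second bound in part 3 follows from (5.1):
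$$\Gamma R^{2J-2}\bar b_e\lesssim(1+\kappa)R^{J-1}\iota=B\big(\iota/(\varepsilon R)+\iota^2\big)\ll B.$$

For part 4, note that the training pre-activations lie below $1/2$ for $\tau<J$. On the training examples we therefore have $(\nabla^2f)W^{[\tau]}=\nabla f$ and $\langle\nabla f,W^{[\tau]}\rangle=2f$. Hence
$$\langle g^{[\tau]},W^{[\tau]}\rangle=\langle g^{[\tau+1]},W^{[\tau+1]}\rangle-\frac{2\gamma}{n_1}\sum_l\ell''_l\,\omega_l^{[\tau]}f(W^{[\tau]},x_l).$$
The last term has size $\lesssim\Gamma\iota^2\ll1$. Finally, $|z\sigma'(z)-\sigma(z)|\le1/4$ gives $\langle g^{[J]},W^{[J]}\rangle=y_if(W^{[J]},x_i)+O(m)$. $\square$

For the three-way split, parts 1–3 hold by the same proof, with $l$ ranging over $\mathcal S_k^{\rm H}$.

**Lemma A.3.** *Let $i$ be exposed by $l$, and suppose that $|\langle\xi_l,\xi_{i'}\rangle|=\widetilde\Theta(\varepsilon\rho)$ for every validation example $i'$ of the task. Let $e$ have sign $y_i$, with $b:=b_{e,l}>0$, $b_{e,l'}<0$ for $l'\ne l$, and $\bar b_e=\widetilde O(b)$. Then*
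$$b_{e,i}^{[J]}-b_{e,i}=\widetilde\Theta(Bb),\qquad b_{e,i'}^{[J]}-b_{e,i'}=-\widetilde\Theta(Bb)\quad(i'\ne i).$$
*In the meta-gradient of example $i$, we have $c_{e,l}^{[0]}=\widetilde\Theta(B\alpha_e)+\widetilde O(\Gamma R^{2J-2}b)$.*

*Proof.* We claim that for $\tau<J$,
$$b_{e,l}^{[\tau]}=\widetilde\Theta(R^\tau b),\qquad(b_{e,l'}^{[\tau]})_+=\widetilde O(\varepsilon R^\tau b)\quad(l'\ne l).$$
This is clear for $\tau=0$. If $J\ge2$, then $jy_l=1$. So (A.2) multiplies $b_{e,l}^{[\tau]}$ by $1+\widetilde\Theta(R)$, with an error of $\widetilde O(\varepsilon^2R^{\tau+1}b)$, and changes each $b_{e,l'}^{[\tau]}$ by $\widetilde O(\varepsilon R^{\tau+1}b)$. The claim follows by induction.

Thus the summand $l$ dominates (A.2) for every validation example. Its sign is given by Definition 5.1, which proves the first two assertions.

Since $y_iy_l\langle\xi_l,\xi_i\rangle>0$, equation (A.5) becomes
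$$c_{e,l}^{[\tau]}=(1+\widetilde\Theta(R))c_{e,l}^{[\tau+1]}+\widetilde\Theta(\varepsilon R\alpha_e)+\widetilde O\Big(\varepsilon R\max_{l'}|c_{e,l'}^{[\tau+1]}|+\Gamma R^\tau b\Big),$$
where the first term vanishes when $\tau=J-1$. After unrolling, the second term contributes $\widetilde\Theta(B\alpha_e)$. By Lemma A.2(3), the errors contribute $\widetilde O(\varepsilon B\alpha_e+\Gamma R^{2J-2}b)$. $\square$

## B PRELIMINARY LEMMAS

**Lemma B.1.** *With probability $1-o(1)$, the following hold.*

1. *For all $e$ and $a\ne a'$: $\|\xi_a\|^2=\Theta(\rho)$, $|\langle\xi_a,\xi_{a'}\rangle|=\widetilde\Theta(\varepsilon\rho)$ and $|b_{e,a}^{(0)}|=\widetilde\Theta(\sigma_0\sqrt\rho)$.*
2. *$\|w_e^{(0)}\|\le2\sigma_0\sqrt d$, $\|QW^{(0)}\|=\widetilde O(\sigma_0)$ and $|\langle w_e^{(0)},z_h\rangle|\le\sigma_0/8$ for all $e,h$. For each $j$, some filter of sign $j$ has $j\langle w_e^{(0)},\nu\rangle\ge\sigma_0$.*
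3. *For each $j$ and each training example $l$, some filter of sign $j$ has $b_{e,l}^{(0)}>0$ and $b_{e,l'}^{(0)}<0$ for the other training examples $l'$ of that task.*
4. *If $K(1-2^{-n_2})^{n_*}\to0$, every validation example is exposed. If $K/2^{n_1}\to\infty$, each class contains a shielded example.*

*Proof.* Each inner product is Gaussian conditionally on one of its factors. By Gaussian and chi-square tails, the norm estimates and upper bounds in parts 1 and 2 fail with probability $d^{-\omega(1)}$. The lower bounds on the inner products in part 1 follow from $\mathbb P(|\mathcal N(0,1)|\le\delta)\le\delta$ and a union bound over $\mathrm{polylog}(d)$ events. The last assertion of part 2 holds because $m\to\infty$.

Consider a Gaussian vector of polylogarithmic dimension with unit variances and correlations $\widetilde O(\varepsilon)$. By Pinsker's inequality, it is within total variation $\widetilde O(\varepsilon)$ of a standard Gaussian vector. So a given filter has the pattern in part 3 with probability at least $2^{-n_1-1}$. Part 3 therefore fails with probability at most $2Kn_1\exp(-m2^{-n_1-1})=o(1)$.

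Similarly, given the validation noise, each of the $n_*$ eligible training examples independently exposes $i$ with probability $2^{-n_2}+\widetilde O(\varepsilon)$. A union bound proves the first assertion of part 4. Finally, at least $K/3$ tasks contain a validation example of class $j$. None of these is shielded with probability at most $(1-2^{-n_1})^{K/3}$. $\square$

**Lemma B.2.** *Let $x_0>0$ and $x_{t+1}\ge(1-\delta_t)x_t+v_t\min\{x_t,1\}$, where $v_t\in[0,1]$, $\delta_t\ge0$ and $\sum_t\delta_t\le1/2$. Then*
$$\sum_{t'<t}v_{t'}\le1+4\log_+(1/x_0)+4x_t .$$

*Proof.* The sequence $X_t=x_t/\prod_{t'<t}(1-\delta_{t'})$ lies in $[x_t,2x_t]$ and satisfies $X_{t+1}\ge X_t+\frac12v_t\min\{X_t,1\}$. While $X_t<1$, its logarithm grows by at least $v_t/4$. Once $X_t\ge1$, it grows by at least $v_t/2$. At most one step crosses the value $1$. $\square$

**Lemma B.3.** *In the setting of Lemma 5.3, put $s_e=j\langle w_e,\nu\rangle$. Suppose that at time $t_0$ we have $s_e\neq0$ and $\max_h|\langle w_e,z_h\rangle|\le|s_e|/8$, with $s_e>0$ in the case of FOMAML. Then, for admissible $t\ge t_0$,*
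$$|s_e^{(t)}|\ge|s_e^{(t_0)}|/2,\qquad\max_h|\langle w_e^{(t)},z_h\rangle|\le|s_e^{(t)}|/2 .$$

*Proof.* Assume the conclusion at all times $t'\in[t_0,t)$. At these times every $u_{e,k}$ has the sign and order of $s_e$. By (A.3) and Lemma A.2(2),
$$|s_e^{(t'+1)}|=|s_e^{(t')}|+D_{t'}+E_{t'},\qquad D_{t'}=\Theta\Big(\frac{\lambda\eta}{AN}\Big)\sum_{y_i=j}q_i^{(t')}\min\{A|s_e^{(t')}|,1\}.\tag{B.1}$$
Here $|E_{t'}|\le\delta_{t'}|s_e^{(t')}|$, with $\delta_{t'}=d^{-c}\lambda\eta\sum_iq_i^{(t')}$. Admissibility gives $\sum_{t'<t}\delta_{t'}\ll1$. Hence $s_e$ keeps its sign, and $|s_e|$ never falls below half of an earlier value.

The coefficients of the vectors $\nu_k$ added to $w_e$ during $[t_0,t)$ have total absolute value at most
$$\sum_{t'}\big(D_{t'}+\delta_{t'}|s_e^{(t')}|\big)\le|s_e^{(t)}|+2\sum_{t'}\delta_{t'}|s_e^{(t')}|\le2|s_e^{(t)}|.$$
Since $|\langle\nu_k,z_h\rangle|\le\zeta^2$, we get $|\langle w_e^{(t)},z_h\rangle|\le(1/4+2\zeta^2)|s_e^{(t)}|$. This closes the induction. $\square$

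*Proof of Lemma 5.3.* Apply Lemma B.3 with $t_0=0$ to the filter from Lemma B.1(2). Multiply (B.1) by $A$ and apply Lemma B.2, noting that $x_j(0)\ge A\sigma_0\ge1/\mathrm{poly}(d)$. $\square$

*Proof of Lemma 5.5.* By (5.2), (A.3) and Lemma A.2(2), the feature coefficients added to any filter have total absolute value $O(\lambda G(T)/A)=\widetilde O(1/A)$. This bound does not depend on $C$. For $C$ large we therefore have, at all times,
$$|s_e|=\widetilde O(1/A),\qquad|\langle w_e,z_h\rangle|\le\sigma_0/8+\zeta^2\widetilde O(1/A)\le1/(8mA).$$

Fix $j$ and consider the validation example of class $j$ in the hypothesis. At time $t^*$ its margin is $\Omega(\log d)$. Filters of sign $-j$ contribute nonpositively to this margin, and the noise contributes at most $o(1)$. Filters with $A|s_e^{(t^*)}|<1/m$ contribute $O(1/m)$ in total through the feature.

Let $\mathcal F_j$ be the set of remaining filters of sign $j$. We use that $\sigma(vz)\ge v^2\sigma(z)$ for $v\in[0,1]$. Together with Lemma A.1, this gives
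$$\sum_{e\in\mathcal F_j}\sigma\big(A|s_e^{(t^*)}|\big)=\Omega(\log d).\tag{B.2}$$
Lemma B.3 applies to each $e\in\mathcal F_j$ with $t_0=t^*$. For FOMAML, $s_e^{(t^*)}$ is positive because $s_e$ is nondecreasing and $A|s_e^{(0)}|\ll1$. Consequently, $|\langle w_e^{(T)},\tilde\nu\rangle|\ge|s_e^{(t^*)}|/4$ for every task feature $\tilde\nu$.

Now draw a test task. Except with probability $d^{-\omega(1)}$, its noise is regular and each of its noise vectors satisfies
$$|\langle w_e^{(T)},\xi\rangle|\lesssim\sigma_\xi\|w_e^{(T)}\|\lesssim\sigma_0\sqrt\rho+\varepsilon\sqrt\rho/A .$$
Then $W^{(T)}$ is small for the test task. By Lemma A.1, the adapted noise pre-activations of the test example have size $\lesssim\theta+\varepsilon\kappa\ll1$. Here we used $\beta<2/(2J+1)$.

Filters of sign $-y$ are inactive on the feature patch, because $u_e^{[J]}\ge0$. By (B.2) and Lemma A.1, the test margin is $\Omega(\log d)$, so the loss is at most $d^{-c}$.

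Since $\sigma'\le1$ and $|\ell'|\le1$, the loss has second moment at most $\mathrm{poly}(d)$. By Cauchy–Schwarz, the exceptional event contributes $d^{-\omega(1)}$. $\square$

## C EXACT MAML

### C.1 THE NORM OF THE WEIGHTS

*Proof of Lemma 5.2.* We argue by induction on $t$. The bound at earlier times gives $\|QW\|\le\Lambda/A$, so those iterates are small. Lemma A.2 then gives $\|g_i\|^2=\widetilde O(A^2+\rho B^2)$ and $\langle g_i,W\rangle=M_i+O(m)$, where $M_i$ is the adapted margin.

Since $q_i=1/(1+e^{M_i})$, we have $q_iM_i\le q_i\log^2d+d^{-\omega(1)}$. Each $g_i$ lies in the range of $Q$. Hence one update increases $\|QW\|^2$ by at most
$$\frac{2\eta}N\sum_iq_i\big(M_i+O(m)\big)+\eta^2\,\widetilde O(A^2+\rho B^2)\sum_iq_i\le\widetilde O\Big(\eta\sum_iq_i\Big)+d^{-\omega(1)}.$$
Sum over at most $T$ steps and use $\lambda\|QW^{(0)}\|^2=\widetilde O(\lambda\sigma_0^2)\ll1$. $\square$

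### C.2 MEMORIZATION THROUGH THE TRAINING NOISE

*Proof of Lemma 5.4.* Let $t$ be admissible. Lemma 5.2 gives $\|QW^{(t)}\|\lesssim1/(\sqrt\rho B)$. Thus $A|u_{e,k}|\ll1$ and $B\bar b_e\lesssim1$, and Lemma A.2(1) gives $\Gamma\lesssim1$.

Write the noise part of $w_e^{(t)}-w_e^{(0)}$ as $\sum_aC_{e,a}^{(t)}\xi_a$. The Gram matrix of the noise vectors has eigenvalues $\Theta(\rho)$, so
$$|C_{e,a}^{(t)}|\lesssim\frac1{\rho B},\qquad\Big|b_{e,a}^{(t)}-b_{e,a}^{(0)}-C_{e,a}^{(t)}\|\xi_a\|^2\Big|\lesssim\frac\varepsilon B\ll\sigma_0\sqrt\rho.\tag{C.1}$$
The last inequality is the assumption $\theta\gg\varepsilon$.

Fix $i$, let $l$ expose it, and take the filter $e$ of sign $y_i$ from Lemma B.1(3). Put
$$x_t=B\big(b_{e,l}^{(0)}+C_{e,l}^{(t)}\|\xi_l\|^2\big),\qquad\text{so that }x_0=\widetilde\Theta(\theta).$$
Let $l'\ne l$ and $i'\ne i$ range over the same task. We prove by induction that
$$x_t\ge x_0/2,\qquad C_{e,i}^{(t)}\ge0,\qquad C_{e,i'}^{(t)}=0,\qquad|C_{e,l'}^{(t)}|=\widetilde O\big(G(t)B/R\big).\tag{C.2}$$

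Assume (C.2) up to time $t$. Then $\rho|C_{e,l'}^{(t)}|\lesssim1/(BR)\ll\sigma_0\sqrt\rho$. By (C.1) and Lemma B.1(1),
$$b_{e,l'}^{(t)}=(1+o(1))\,b_{e,l'}^{(0)}<0,\qquad b_{e,l}^{(t)}=(1+o(1))\,x_t/B=\widetilde\Omega(\sigma_0\sqrt\rho).$$
In the same way, $b_{e,i}^{(t)}\ge-\widetilde O(\sigma_0\sqrt\rho)$ and $|b_{e,i'}^{(t)}|=\widetilde O(\sigma_0\sqrt\rho)$.

Lemma A.3 now applies. Since $B\gg1$, the adapted noise pre-activation of $e$ is $\widetilde\Omega(x_t)$ on $i$ and negative on every $i'$. Hence $C_{e,i}$ does not decrease and $C_{e,i'}$ does not change.

Since $b_{e,l'}^{(t)}<0$, equation (A.5) gives $c_{e,l'}^{[0]}=c_{e,l'}^{[1]}$. By Lemma A.2(3), this is $\widetilde O(B/R)$ for every validation example. This preserves the last part of (C.2).

It remains to track $x_t$. We use Lemma A.3 for example $i$, and Lemma A.2(3) with $\alpha_e=0$ for the examples $i'$. As $\rho\Gamma R^{2J-2}\lesssim\lambda/(\varepsilon R)^2\ll\lambda$, we obtain
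$$x_{t+1}\ge(1-\delta_t)x_t+\widetilde\Omega\big(\lambda\eta q_i^{(t)}\big)\min\{x_t,1\},\qquad\delta_t=d^{-c}\lambda\big(G(t+1)-G(t)\big).$$
The $\delta_t$ sum to $o(1)$, so $x_{t+1}\ge x_0/2$. This closes the induction.

Lemma B.2 gives $\lambda G_i(t)=\widetilde O(1+x_t)$. Also $x_t=O(Bb_{e,l}^{(t)})=O(\sqrt\lambda\,\|QW^{(t)}\|)$. Summing over $i$ completes the proof. $\square$

### C.3 TEST PERFORMANCE

*Proof of Theorem 4.3.* Here $\kappa\gg1$, so $\lambda=\rho B^2\gg A^2$. By Lemma B.1, every validation example is exposed. Lemmas 5.2 and 5.4 give $\lambda G=\widetilde O(\sqrt{1+\lambda G})$. This proves (5.2), and hence part 1. We prove part 2 in three steps.

**The feature is not learned.** By Lemma A.2(2), one update multiplies $\max_{e,h}|\langle w_e,\nu+z_h\rangle|$ by at most $1+O(A^2\eta\sum_iq_i)$. Since $A^2G(T)\ll1$, this maximum is $\widetilde O(\sigma_0)$ for all $t\le T$.

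**On a new task the network acts as at initialization.** With probability $1-o(1)$, the estimates of Lemma B.1(1) also hold for the $n_1+1$ noise vectors $\xi$ of the test task. By (C.1), simultaneously for all $t\le T$,
$$|\langle w_e^{(t)}-w_e^{(0)},\xi\rangle|\lesssim\varepsilon/B\ll\sigma_0\sqrt\rho .$$
So $W^{(t)}$ is small for the test task. By Lemma A.1, its adapted feature pre-activations have size $\widetilde O(\sigma_0A)=\widetilde O(\theta/\kappa)\ll\theta$.

Define an idealized inner loop by running (A.2) from $w_e^{(0)}$, with $q=1/2$ and $\sigma'(z)=2z_+$. Let $Z_e$ be the resulting noise pre-activation of the test example. Then $|Z_e|=\widetilde O(\theta)$.

The map $z\mapsto z_+$ is Lipschitz and $|q-1/2|\ll1$. By induction on $\tau$, the true and idealized training noise pre-activations differ by $\ll R^\tau\sigma_0\sqrt\rho$. The true test noise pre-activation therefore differs from $Z_e$ by $\ll\theta$. Consequently, for all $t\le T$,
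$$f\big(\widetilde W(W^{(t)},\mathcal S),x\big)=F+O(d^{-c}\theta^2),\qquad F:=\sum_{e=(j,r)}j\,(Z_e)_+^2.\tag{C.3}$$
Here $|F|=\widetilde O(\theta^2)\ll1$. Moreover, $F$ depends only on $W^{(0)}$ and the test noise, so it is independent of the test label $y$.

**The term $F$ determines the sign.** The hypothesis of the theorem forces $n_*\to\infty$. Regard the test example as having label $+1$. Then some training example exposes it with probability $1-2^{-n_*}$. By the argument for Lemma B.1(3) and the forward calculation in Lemma A.3, some filter has $Z_e=\widetilde\Omega(\theta)$ with probability $1-o(1)$.

Project each $w_e^{(0)}$ onto the span of the test noise vectors, and let $\sigma_0r_e$ be the length of the projection. The variables $r_e^2\sim\chi^2_{n_1+1}$ are independent of each other, of the directions of the projections, and of the test noise.

The idealized inner loop is positively homogeneous. Hence $Z_e=r_eY_e$, where $Y_e$ depends only on the directions and the test noise. Since $\max_er_e=\widetilde O(1)$ with probability $1-o(1)$, some $Y_e$ is $\widetilde\Omega(\theta)$ with probability $1-o(1)$.

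Condition on the directions and the test noise, choose such an $e$, and condition on the other radii. Then $F=\pm r_e^2Y_e^2+\text{const}$. The density of $r_e^2$ is at most $1/2$, so $\mathbb P(|F|\le\theta^2/\Lambda)=o(1)$.

These probabilities are over the training run and the test task jointly. By Markov's inequality, for a $1-o(1)$ fraction of training runs, (C.3) and $\theta^2/\Lambda<|F|\ll1$ hold with probability $1-o(1)$ over the test task. On that event, for every $t\le T$, the output is $o(1)$ and has the sign of $F$. The first fact gives the bound on the test loss. The second gives the bound on the test error, because $y$ is uniform and independent of $F$. $\square$

*Remark* C.1. In this proof $|C_{e,i}|\le G_i(T)=\widetilde O(1/\lambda)$, so $|b_{e,i}|=\widetilde O(\sigma_0\sqrt\rho+B^{-2})\ll1$. The unadapted network thus outputs $o(1)$ even on the observed validation examples. It recovers their labels only by adapting to the observed training sets.

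## D FOMAML AND THE THREE-WAY SPLIT

*Proof of Theorem 4.5.* Take $\lambda$ as in Lemma 5.3 and put $b_*=\Lambda^3(1+\kappa^2)\sigma_0\sqrt\rho$. In both parts of the theorem, $\rho^{J+1}\ll d$. We claim that at admissible times
$$A|u_{e,k}|\le\Lambda^2,\qquad|b_{e,a}|\le\begin{cases}\Lambda\sigma_0\sqrt\rho,&a\in\mathcal S_k^{\rm tr},\\ \Lambda\theta,&a\in\mathcal S_k^{\rm val},\\ b_*,&a\in\mathcal S_k^{\rm H}.\end{cases}\tag{D.1}$$
These bounds imply smallness. For $\mathcal S_k^{\rm H}$ this uses $\sigma_0\gamma\kappa^2=\sigma_0\gamma\rho^3/d\ll1$. By Lemma A.1, they also bound every adapted validation noise pre-activation, and hence every $\alpha_e$, by $\widetilde O(\Lambda\theta)\ll1$.

Assume (D.1) before an admissible time $t$. Neither method adds a vector from the training noise to a filter. We bound the three kinds of vectors that are added.

**Features.** Their coefficients have total absolute value $O(\lambda G(t)/A)=O(\Lambda/A)$. This gives the first bound in (D.1).

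**Validation noise.** Each vector has accumulated coefficient $\lesssim\theta/A$ in absolute value. It changes its own inner product by $\lesssim\rho\theta/A\ll\theta$. It changes any other inner product by
$$\lesssim\varepsilon\rho\theta/A=\sigma_0\sqrt\rho\cdot\rho^{J+1}/d\ll\sigma_0\sqrt\rho .$$

**Noise of $\mathcal S_k^{\rm H}$.** By Lemma A.2(3), each vector changes its own inner product by
$$\widetilde O\Big(\frac{\rho\Lambda}{\gamma^2}\big(B\Lambda\theta+\Gamma b_*\big)\Big)=\widetilde O\big(\Lambda^2\kappa^2\sigma_0\sqrt\rho\big)+O(d^{-c}b_*)=o(b_*),$$
where we used $\rho\ll\gamma$ and $\Gamma\ll\gamma$. It changes any other inner product by $\widetilde O(\varepsilon b_*)\ll\sigma_0\sqrt\rho$, because $\varepsilon\kappa^2=\rho^3d^{-3/2}\ll1$.

This proves (D.1) at time $t$. The same estimates give
$$\|w_e^{(t)}-w_e^{(0)}\|\lesssim1/A+\sigma_0\sqrt d .$$

It remains to prove (5.2). Filters of the wrong sign are inactive on the feature patch, and all adapted validation noise activations are negligible. By Lemmas 5.3 and A.1, each example of class $j$ has margin $\Omega(x_j(t))$ whenever $x_j(t)\ge\log^2d$. At such times $q_i^{(t)}=d^{-\omega(1)}$.

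Let $t'\le t$ be the last time with $x_j(t')<\log^2d$. It exists because $x_j(0)\ll1$. Lemma 5.3 gives $\lambda\sum_{y_i=j}G_i(t')=\widetilde O(1)$, and the steps from $t'$ to $t$ add $o(1)$ to this sum. Hence (5.2) holds.

Since $1/(J+1)<2/(2J+1)$, all hypotheses of Lemma 5.5 are satisfied, and the theorem follows. $\square$
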